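# On the sample size at which an isolation forest detects the support: a sharp worst-case threshold at $(e/2)^{d^2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelletier (2024) showed that an isolation forest asymptotically detects the support of its training distribution, on the line and on regular grids. We determine how many observations this takes, in the worst case, as the dimension $d$ grows. We consider infinite forests of fully grown trees, used to score new points. If the $n$ training points are uniform on the unit cube, with $n\to\infty$ and $n\le(e/2)^{(1-\epsilon)d^2}$, then some points arbitrarily far from the cube are ranked as more normal than almost all normal observations. Conversely, if $n\ge(e/2)^{(1+\epsilon)d^2}$, an explicit level separates a normal observation from any given point at a fixed distance from the support, with probability tending to one. This holds uniformly over the densities on the cube bounded by $e^{o(d/\log d)}$, with no regularity assumption on the density or on its support.

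*Keywords*—Anomaly detection, Isolation forest, Support detection, High dimension, Lower bound.

## 1 Introduction

The isolation forest of Liu et al. (2008) cuts a training sample recursively along random coordinates. It regards a point as abnormal when its average height in the resulting trees is small. A common use is to train the forest on normal data and then to score new observations.

Pelletier (2024) gave a large sample justification for this use. On the line, under regularity conditions, the average height is equivalent to $2\log n$ inside the support and to $\log n$ outside. His Theorem 10 extends this separation to regular grids in $\mathbb R^d$. He notes that the normalized gap is then only $1/d$, which suggests a loss of performance in high dimension, and he conjectures that separation also holds for random samples.

The other asymptotic results that we know of are univariate. Zheng et al. (2026) identify density and position terms in the mean height, and Jain et al. (2026) obtain the additive constants and the variances. In several dimensions, Marteau et al. (2017) and Hariri et al. (2021) exhibit numerically regions without data that are scored as normal. Gopalan et al. (2019) discuss the effect of irrelevant coordinates. Souto Arias et al. (2022) show that a path of fixed length uses $r$ prescribed coordinates with probability $O(d^{-r})$. None of these works determines the sample size from which the support is detected.

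We show that over bounded densities the worst-case sample size is $(e/2)^{(1+o(1))d^2}$ (Theorem 5). Thus support detection does extend to random samples in every dimension. However, no version of it that covers the uniform distribution can take effect earlier. By comparison, a histogram needs only $e^{O(d)}$ observations to detect points at a fixed distance from the support.

The threshold results from two competing effects, both suggested by Pelletier's formula for grids. Leaving the cube in one coordinate lowers the height by about $2\log n/(d+1)$. Being central in the other coordinates raises it by about $(2-\log4)d$, relative to a typical observation. The second effect is the larger until $\log n$ reaches $(1-\log2)d^2$. Proving this requires an expansion of the height whose error is controlled uniformly in $d$ (Theorem 1). The converse requires showing that no irregularity of the density or of the support makes matters worse (Theorems 2 and 3).

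Section 2 sets the notation. Sections 3 and 4 give non asymptotic estimates, and Section 5 gives the threshold. Section 6 discusses the scope of the results. The proofs are in Section 7, with two technical lemmas in an appendix.

## 2 Isolation forest

Let $X_1,\dots,X_n$, with $n\ge2$, be an IID sample from a law $\mu$ on $Q=[0,1]^d$ with density $f\le M$ and support $\mathcal S$. Let $X\sim\mu$ be an independent *normal observation*.

At each node holding two or more sample points, an isolation tree selects a coordinate uniformly. It then splits the node at a value drawn uniformly from the range of these points in that coordinate. For $x\in\mathbb R^d$, let $h(x)$ be the number of splits on the path followed by $x$. The output of an infinite forest is the average height
$$\bar h(x)=\mathbb E[h(x)\mid X_1,\dots,X_n].$$
A point is flagged as abnormal when $\bar h(x)$ is at most some level.

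We write $t=\log n$ throughout, and we measure distances in the sup norm. Set
$$\psi(p)=2+\log\big(p(1-p)\big),\qquad \Psi(x)=\sum_{j:\,0<x_j<1}\psi(x_j),\qquad \kappa=\max\psi=\psi(1/2)=2\log(e/2).$$
For $U$ uniform on $[0,1]$, the variable $\psi(U)$ has mean $0$ and variance $\sigma^2=4-\pi^2/3$.

The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute and may change from line to line. In each statement, $C_0$ is a sufficiently large absolute constant. Every hypothesis involving $C_0$ therefore implies that $t$ is large and that $d\le t$.

## 3 Average heights on the cube

**Theorem 1.** *Let $\mu$ be uniform on $Q$, and let $0<\theta\le1/2$. Suppose that $s$ coordinates of $x$ lie outside $(0,1)$ and that the others lie in $[\theta,1-\theta]$. If $t\ge C_0\,d\log(d/\theta)$, then*
$$\mathbb E\left|\bar h(x)-\frac{d}{d+s}\big(2\log n+\Psi(x)\big)\right|\le C.$$

The error depends neither on $d$ nor on $x$. A normal observation has $\Psi(X)$ of order $\sqrt d$. In contrast, the point
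$$x^\star=(x_1,1/2,\dots,1/2),\qquad x_1\notin(0,1),$$
has $\Psi(x^\star)=\kappa(d-1)$, however far it is from the cube.

## 4 Average heights under a bounded density

We now assume only that $f\le M$, and we set
$$\Delta=\sqrt d\,\log t+\sqrt{d\log M}+\log(Mt)\log t.$$

**Theorem 2.** *If $t\ge C_0(d\log(2d)+\log M)$, then $\mathbb E|\bar h(X)-2\log n|\le C\Delta$.*

**Theorem 3.** *Let $0<\delta\le1$ and $\operatorname{dist}(x,\mathcal S)\ge\delta$. If $t\ge C_0(d\log(2d/\delta)+\log M)$, then*
$$\mathbb E\left(\bar h(x)-\frac{2d}{d+1}\log n-\kappa d\right)_+\le C\big(\Delta+\log(1/\delta)\big).$$

By Theorem 1, both main terms of Theorem 3 are attained at $x^\star$. That point could be caught by checking the range of each coordinate. The next example attains the same terms although all its univariate marginals are uniform on $[0,1]$. For $d\ge2$, let the *checkerboard law* be the uniform law on
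$$\big([0,1/2]^2\cup[1/2,1]^2\big)\times[0,1]^{d-2}.$$
The point $x^\circ=(1/4,3/4,1/2,\dots,1/2)$ is at distance $1/4$ from this set.

**Proposition 4.** *Under the checkerboard law, if $t\ge C_0\,d\log(2d)$, then*
$$\mathbb E\left|\bar h(x^\circ)-\frac{2d}{d+1}\log n-\kappa d\right|\le C\log t.$$

## 5 Asymptotic analysis

In this section $d\to\infty$, and $n$, $M$ and $\delta\in(0,1]$ may depend on $d$.

**Theorem 5.** *Fix $\epsilon\in(0,1)$.*

*(i) Suppose that $n\to\infty$ and $n\le(e/2)^{(1-\epsilon)d^2}$. Under the uniform law,*
$$\mathbb P\big(\bar h(x^\star)>\bar h(X)\big)\to1.$$
*The same holds for $x^\circ$ under the checkerboard law if, in addition, $\log n\ge C_0\,d\log(2d)$.*

*(ii) Suppose that $n\ge(e/2)^{(1+\epsilon)d^2}$, that $\log M=o(d/\log d)$ and that $\log(1/\delta)=o(d)$. Set*
$$\ell=\Big(2-\frac1{d+1}\Big)\log n+\frac{\kappa d}2.$$
*Then, uniformly over all densities $f\le M$ on $Q$,*
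$$\mathbb P\big(\bar h(X)\le\ell\big)+\sup_{x:\ \operatorname{dist}(x,\mathcal S)\ge\delta}\mathbb P\big(\bar h(x)>\ell\big)\to0.$$

Statement (i) rules out every choice of level, including data-dependent ones. Indeed, on the event $\bar h(x^\star)>\bar h(X)$, a level that flags $x^\star$ also flags $X$. The level in (ii) depends only on $n$ and $d$.

On the cube we can describe the transition itself. We can also treat an anomaly whose remaining coordinates are typical rather than central. Let $X'$ be an independent copy of $X$ whose first coordinate has been replaced by a value outside $(0,1)$. Let $\Phi$ be the standard normal distribution function.

**Corollary 6.** *Let $\mu$ be uniform on $Q$.*

*(i) If $(\log n-\kappa d^2/2)/d^{3/2}\to z\in\mathbb R$, then $\mathbb P(\bar h(x^\star)>\bar h(X))\to\Phi(-2z/\sigma)$.*

*(ii) If $\log n/(d\log d)\to\infty$ and $\log n/d^{3/2}\to z\in[0,\infty)$, then $\mathbb P(\bar h(X')<\bar h(X))\to\Phi(\sqrt2\,z/\sigma)$.*

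The probability in (ii) is the expected area under the ROC curve. So when $d\log d\ll\log n\ll d^{3/2}$, the forest does asymptotically no better than chance against an arbitrarily large error in one coordinate.

## 6 Discussion

**Subsampling.** Suppose that each tree is grown on $n$ points drawn without replacement from a larger IID pool. Then $\bar h$ is replaced by its conditional expectation given the pool. Our results rest on bounds for expectations of convex functions of $\bar h$, which are preserved by Jensen's inequality. The threshold thus applies to the number of points *per tree*, whatever the size of the pool.

**A simpler detector.** In the spirit of Devroye and Wise (1980), divide $Q$ into $\lceil2/\delta\rceil^d$ equal cubes, and flag the points that lie in no occupied cube. Every point at distance at least $\delta$ from $\mathcal S$ is flagged, while $X$ is flagged with probability at most $\lceil2/\delta\rceil^d/n$. The exponent $d^2$ is therefore due to the method and not to the statistical problem.

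**Fixed dimension.** For fixed $d$ and any bounded density on $Q$, Theorems 2 and 3 give $\bar h(X)/\log n\to2$ in probability, and $\bar h(x)/\log n\le2d/(d+1)+o_P(1)$ for each $x\notin\mathcal S$. This is a version in probability of the separation conjectured by Pelletier (2024, Section 7). The normalization is $\log n$. The additional factor $d$ in the conjecture is appropriate for the grid, which has $n^d$ points.

**Scope.** The lower bound is a worst-case statement, and particular distributions may need fewer observations. The upper bound controls the error probability at each $x$, and not simultaneously at all $x$. We do not treat height limits, or anomalies that belong to the training sample.

## 7 Proofs

We compare the path of a point with a process of cuts that ignores the data, as in purely random forests (Biau et al., 2008). The use of size-biased splits to obtain the constant $2$ is classical for random search trees (Devroye, 1998). The quantity $\log(ab)$ below is the position term of the univariate expansions in Pelletier (2024), Zheng et al. (2026) and Jain et al. (2026).

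Two elementary facts will be used repeatedly. Since $\psi(U)$ is centered and $\mathbb Ee^{3|\psi(U)|/4}<\infty$, a uniform point $Y$ of $Q$ satisfies
$$\mathbb Ee^{\lambda|\Psi(Y)|}\le2e^{C\lambda^2d},\qquad0\le\lambda\le1/2.\tag{1}$$
If two probability measures satisfy $\mathbb P\le M\mathbb P_0$, then by Jensen's inequality, for $Z\ge0$ and $\lambda>0$,
$$\mathbb EZ\le\lambda^{-1}\log\big(M\,\mathbb E_0e^{\lambda Z}\big).\tag{2}$$

### 7.1 The free process

Fix $x\in Q$. Call coordinate $j$ *outer* if $x_j\in\{0,1\}$, and *inner* otherwise. Let $(J_i,U_i)_{i\ge1}$ be IID uniform on $\{1,\dots,d\}\times[0,1]$ and independent of the sample. Set $B_0=Q$. To obtain $B_i$, cut side $J_i$ of $B_{i-1}$ at relative position $U_i$, and keep the part containing $x$.

Let $\xi_i$ be the fraction kept at step $i$. Let $e^{-L_{j,k}}$ be the length of side $j$ of $B_k$, and set $L_k=\sum_jL_{j,k}$. If $a$ and $b$ are the distances from $x_j$ to the two ends of that side, set $p_{j,k}=a/(a+b)$. Finally, let $\Psi_k=\sum_{j\text{ inner}}\psi(p_{j,k})$.

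Cut $i$ multiplies one of $a,b$ by $e^{-\mathcal E_i}$, where $\mathcal E_i$ is standard exponential and independent of $J_i$ and of the past. Since $\log(ab)=2\log(a+b)+\psi(p)-2$, we have
$$\sum_{i\le k}\mathcal E_i\mathbf 1\{J_i=j\}=\begin{cases}2L_{j,k}-\psi(p_{j,k})+\psi(p_{j,0})&\text{if $j$ is inner},\\ L_{j,k}&\text{if $j$ is outer}.\end{cases}\tag{3}$$
Moreover $0\le L_i-L_{i-1}\le\mathcal E_i$, so that $|\Psi_i-\Psi_{i-1}|\le\mathcal E_i$. By Wald's identities, every stopping time $\zeta$ satisfies
$$\|\Psi_\zeta\|_2\le|\Psi_0|+2\|\zeta\|_2.\tag{4}$$

Given the past and $J_i$, the fraction $\xi_i$ has distribution function
$$F_p(v)=(v-p)_++(v-1+p)_+,\qquad 0\le v\le1,$$
where $p=p_{J_i,i-1}$. Its mean is at most $3/4$. Since $F_p$ is convex and $F_p(0)=0$, we have $F_p(vw)\le vF_p(w)$ for $v,w\in[0,1]$. In particular $F_p(v)\le v$. It also follows that the overshoot of $L$ over any level $u\ge0$ is stochastically smaller than a standard exponential. Hence $\tau(u)=\min\{k\ge0:L_k>u\}$ satisfies, for $u\ge0$,
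$$\mathbb P(\tau(u)>k)\le e^u(3/4)^k,\qquad\mathbb P(\tau(u)\le u/2)\le e^{-cu},\qquad u\le\mathbb EL_{\tau(u)}\le u+1.\tag{5}$$
The second inequality is a Chernoff bound for $\sum_i\mathcal E_i$.

**Lemma 7.** *Suppose that $x$ has $s$ outer coordinates and that the others lie in $[\theta,1-\theta]$, where $0<\theta\le1/2$. If $u\ge C_0\,d\log(d/\theta)$, then*
$$\mathbb E\tau(u)=\frac d{d+s}\big(2u+\Psi(x)\big)+O(1).$$

*Proof.* Write $\tau=\tau(u)$. By (3) and Wald's identity,
$$(1+s/d)\,\mathbb E\tau=2\mathbb EL_\tau+\Psi(x)-\mathbb E\Psi_\tau.$$
In view of (5), it remains to bound $\mathbb E\Psi_\tau$. Let $G_k$ be the events of Lemma 10 in the appendix. The event $\{\tau=k\}$ is determined by $(L_{k-1},L_k)$, so $\mathbb E[\Psi_k;\ \tau=k,\ G_k]=0$. By the Cauchy–Schwarz inequality, (4) and (5),
$$|\mathbb E\Psi_\tau|\le Cu\Big(e^{-cu}+\sum_{k>u/2}\mathbb P(G_k^c)\Big)^{1/2}\le Cu\,d\,\theta^{-1/4}e^{-cu/d}\le C.\qquad\square$$

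### 7.2 The tree as a sequence of proposals

We generate the path of any $x\in\mathbb R^d$ by rejection, a device related to the consistency of Mondrian partitions (Roy and Teh, 2009). Start from the cell $Q$. While the cell holds at least two sample points, select a coordinate uniformly and propose a uniform cut of the corresponding side.

- If both parts hold sample points, accept the cut and keep the part on the side of $x$.
- Otherwise, keep the occupied part and propose again in the same coordinate.

Given the sample, the accepted cut is uniform on the range of the points in the cell. Hence the accepted cuts form the path of $x$ in an isolation tree.

Let $m\ge h(x)$ be the total number of proposals. Let $N_i$ and $\mu_i$ be the number of sample points in the cell and its $\mu$-mass after $i$ proposals. The *history* records the proposals and the indices of the points falling in each part. Given the history, the points in the cell are IID with law $\mu$ conditioned on the cell.

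**Lemma 8.** *For all $v>0$,*
$$\mathbb P(N_i\ge2\text{ and }\mu_i\le v/n\text{ for some }i)\le v.$$
*Moreover $\|h(x)\|_2\le\|m\|_2\le C\log(nM)$.*

*Proof.* Set $Z_i=(N_i-1)/\mu_i$, with $Z_i=0$ for $i\ge m$. Condition on the history and on the next proposal. Let $N=N_i\ge2$, and let $q$ be the conditional mass of the part on the side of $x$. If $q\in\{0,1\}$, then $Z_{i+1}=Z_i$. Otherwise this part holds a $\mathrm{Bin}(N,q)$ number of points, and it is kept unless it is empty. The conditional mean of $Z_{i+1}/Z_i$ is then
$$\frac{Nq-1+(1-q)^N}{(N-1)q}+(1-q)^{N-1}=1-\frac{(1-q)\,\mathbb P(\mathrm{Bin}(N-1,q)\ge2)}{(N-1)q}\le1.$$
So $Z$ is a nonnegative supermartingale with $Z_0=n-1$, and the maximal inequality gives the first claim.

A proposal at relative position $U$ multiplies the volume of the cell by at most $\max(U,1-U)$, which has mean $3/4$. Hence $\mathbb P(m>i)\le v+(nM/v)(3/4)^i$. Optimizing in $v$ gives $\mathbb P(m>i)\le2\sqrt{nM}\,(3/4)^{i/2}$, which implies the second claim. $\square$

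### 7.3 Proof of Theorem 1

Projecting $x$ onto $Q$ does not change its path, so assume $x\in Q$. We couple the two processes as follows. Proposal $i$ is made at relative position $U_i$, and it uses coordinate $J_i$ unless proposal $i-1$ was rejected. The cells then coincide with the boxes $B_k$ until a free cut leaves a part without sample points.

Fix $y>0$ and put $k_1=\tau(t-y)$. Given the free process up to step $k$, the next cut leaves an empty part with probability at most
$$2\int_0^1(1-ve^{-L_k})^n\,dv\le2e^{L_k}/n.$$
By the first bound in (5) and the strong Markov property, the expected number of indices $k$ for which $L_k$ lies in a given unit interval is at most $C$. Summing over the indices with $L_k\le t-y$, we find that the first $k_1$ proposals are all made and accepted, except with probability $Ce^{-y}$.

Put $k_2=k_1+\lceil11y\rceil$. By Markov's inequality,
$$\prod_{k_1<i\le k_2}\max(U_i,1-U_i)<e^{-2y},$$
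except with probability $e^{-y}$. Outside these two exceptional events we have $\tau(t)\le k_2$, and cell number $k_2$, if it exists, has volume less than $e^{-y}/n$. By Lemma 8, this cell holds a single point, outside a further event of probability $e^{-y}$.

Thus $h(x)$ and $\tau(t)$ both lie in $[k_1,k_2]$ with probability at least $1-Ce^{-y}$. Integrating over $y$, and using that $\tau(t)$ is independent of the sample, we obtain
$$\mathbb E|\bar h(x)-\mathbb E\tau(t)|\le\mathbb E|h(x)-\tau(t)|\le C\qquad\text{for all }n,\ d,\ x.\tag{6}$$
Lemma 7 completes the proof. $\square$

### 7.4 Proof of Theorem 3 and of the upper bound in Theorem 2

Set $r=\lceil\sqrt d\,\rceil$ and $u=t+\log M+8\sqrt d\log t$. Under the hypotheses of either theorem, $M\le n$ and $u\le3t$.

**Lemma 9.** *For any $x\in\mathbb R^d$, the following holds with probability at least $1-Ct^{-2}$. At every node on the path of $x$ that holds more than $r$ points, the bounding box of these points has volume at least $e^{-u}$.*

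*Proof.* By Lemma 8, we may restrict attention to cells with $\mu_i>1/(nt^2)$. Condition on a history leading to such a cell with $N_i>r$. The $r+1$ points of smallest index in the cell are IID, with a density bounded by $Mnt^2$.

For fixed $y_0\in[0,1]$, let $R$ be the range of $y_0,\dots,y_r$. The set of $(y_1,\dots,y_r)$ for which $R\le w$ has Lebesgue measure at most $(r+1)w^r$. With $\alpha=r-1/u$, this gives
$$\int_{[0,1]^r}R^{-\alpha}\,dy_1\cdots dy_r\le1+\frac{(r+1)\alpha}{r-\alpha}\le3r^2u\le t^3.$$
The volume $V$ of the bounding box of the $r+1$ points is a product of $d$ such ranges. Markov's inequality for $V^{-\alpha}$ therefore bounds the conditional probability of $V<e^{-u}$ by
$$e^{-u\alpha}(Mnt^2)^r\,t^{3d}=e\,t^{(2-8\sqrt d)r+3d}\le e\,t^{-3}.$$
Summing over $i<m$ and using $\mathbb Em\le Ct$ proves the lemma. $\square$

**Trimmed boxes.** We attach a box to each node of the tree, starting with $Q$ at the root. At an internal node, we first reduce the selected side to the range of the node's points, which removes two *margins*. We then cut at the split value to obtain the boxes of the two children.

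For $k\le h(x)$, let $A_k$ be the box at depth $k$ on the path of $x$. It contains the points of that node, but it need not contain $x$.

Let $\zeta$ be a random time such that, outside an event of probability $t^{-2}$, the inequality $h(x)>\zeta$ implies $\operatorname{vol}(A_\zeta)<e^{-u}$. By Lemma 9, we have $h(x)\le\zeta+r$ except with probability $Ct^{-2}$. Since $\|h(x)\|_2\le Ct$, it follows that
$$\mathbb E\big(\bar h(x)-\mathbb E[\zeta\mid X_1,\dots,X_n]\big)_+\le r+C.\tag{7}$$

**Domination by a free process.** Project $x$ onto $[-\frac1{2d},1+\frac1{2d}]^d$. This preserves its path. In the setting of Theorem 3, its distance to $\mathcal S$ remains at least $\delta'=\delta/(2d)$.

Run the free process for $x$ in the cube $Q'=[-\frac1d,1+\frac1d]^d$, whose volume is at most $e^2$. The quantities $L_{j,k}$ are now measured relative to the sides of $Q'$. All coordinates are inner, and their initial relative positions lie in $[\theta,1-\theta]$ with $\theta=1/(6d)$.

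Fix the sample, and build the path of $x$ with the same coordinates $J_i$ as the free process. At step $i$, put $j=J_i$, and let $I$ be side $j$ of $A_{i-1}$ after trimming.

- If $x_j$ is interior to $I$, use the free cut as the split value when it falls in $I$. Otherwise use an independent uniform point of $I$.
- If $x_j$ is not interior to $I$, choose the split value so that the fraction of $I$ that is kept equals $F_p(\xi_i)\le\xi_i$.

In both cases the split value is uniform on $I$, as required. As long as the first case applies in coordinate $j$, side $j$ of $A_i$ is contained in side $j$ of $B_i$. Once the second case applies in that coordinate, it applies forever. Hence no side of $A_k$ is longer than the corresponding side of $B_k$.

**Upper bound in Theorem 2.** We have $\operatorname{vol}(A_k)\le e^{2-L_k}$, so (7) applies with $\zeta=\tau(u+2)$. By Lemma 7, $\mathbb E\zeta=2u+\Psi_0+O(1)$.

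Now take $x=X$. The relative position of $X$ in $Q'$ has a density bounded by $e^2M$. By (1) and (2), optimized in $\lambda$, we get $\mathbb E|\Psi_0|\le C\Delta$. Therefore $\mathbb E(\bar h(X)-2t)_+\le C\Delta$.

**Proof of Theorem 3.** Expectations are conditional on the sample until the last sentence. Take $k_0=\lceil C_1d\log(t/\delta)\rceil$, with an absolute constant $C_1$ so large that
$$3d\Big(1-\frac1{4d}\Big)^{k_0}\le\delta't^{-2}\qquad\text{and}\qquad\sum_{k\ge k_0}\mathbb P(G_k^c)\le t^{-2}.\tag{8}$$
For $C_0$ large, we have $k_0\le t/2$. By the first bound in (8) and Markov's inequality, all sides of $B_{k_0}$ are shorter than $\delta'$, except with probability $t^{-2}$.

Suppose that this is the case and that $h(x)>k_0$. Then $A_{k_0}$ has diameter less than $\delta'$ and contains a point of $\mathcal S$, so it does not contain $x$. Let $J$ be the first coordinate for which $x_J$ lies outside the corresponding side of $A_{k_0}$. In all other cases set $J=1$. Note that $J$ is known at time $k_0$.

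The variable $\mathcal E_i'=-\log F_p(\xi_i)$ is standard exponential given the past and $J_i$. For $k\ge k_0$, define
$$\Lambda_k=\sum_{j\ne J}L_{j,k}+\sum_{k_0<i\le k}\mathcal E_i'\mathbf 1\{J_i=J\},\qquad\zeta=\min\{k\ge k_0:\Lambda_k>u+2\}.$$
In the main case above, $\operatorname{vol}(A_k)\le e^{2-\Lambda_k}$ for $k_0\le k\le h(x)$. So (7) applies to $\zeta$.

Each increment of $\Lambda$ is minus the logarithm of a fraction whose conditional distribution function is some $F_p$, with $p=0$ for coordinate $J$. As in (5), we get $\mathbb P(\zeta>k_0+k)\le e^{u+2}(3/4)^k$ and
$$\mathbb E\Lambda_\zeta\le u+3+\mathbb E(L_{k_0}-t)_+\le u+C.\tag{9}$$

Let $W=\max_j\sum_{i\le k_0}\mathcal E_i\mathbf 1\{J_i=j\}$. Since $\mathbb Ee^{W/2}\le d(1+1/d)^{k_0}$, we have $\mathbb EW\le C\log(t/\delta)$. Summing (3) over $j\ne J$ and using $\psi\le\kappa$ gives
$$2\Lambda_\zeta\ge\sum_{i\le\zeta}\mathcal E_i-W+\sum_{k_0<i\le\zeta}(2\mathcal E_i'-\mathcal E_i)\mathbf 1\{J_i=J\}+\Psi_\zeta-\kappa d.$$
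The two sums have expectations $\mathbb E\zeta$ and $(\mathbb E\zeta-k_0)/d$. Together with (9), this yields
$$(1+1/d)\,\mathbb E\zeta\le2u+\kappa d+\mathbb E|\Psi_\zeta|+C\log(t/\delta).\tag{10}$$

By Lemma 10, and by (1) with $\lambda=1/(2\sqrt d)$,
$$\mathbb E\max_{k_0\le k\le20t}|\Psi_k|\mathbf 1_{G_k}\le C\sqrt d\log t.$$
The event that $\zeta>20t$, or that some $G_k$ with $k\ge k_0$ fails, has probability at most $Ct^{-2}$. By (4), it contributes at most $C$ to $\mathbb E|\Psi_\zeta|$. Hence (10) gives, for almost every sample,
$$\mathbb E\zeta\le\frac{2d}{d+1}\,t+\kappa d+C\big(\sqrt d\log t+\log(M/\delta)\big).$$
The theorem now follows from (7). $\square$

### 7.5 Proof of the lower bound in Theorem 2

**Empty boxes.** We use the standard counting argument for nets (cf. Haussler and Welzl, 1987). Each face of a maximal open box in $Q$ without sample points either lies on $\partial Q$ or passes through a sample point. Condition on the at most $2d$ points that define the box. A union bound shows that some empty open box has mass above $t^3/n$ with probability at most
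$$(n+1)^{2d}(1-t^3/n)^{n-2d}\le e^{-t}.$$
Since $(2t-\bar h(X))_+\le2t$, we may fix a sample for which no such box exists. Then each margin has mass at most $t^3/n$, and a node whose box has mass at least $t^6/n$ is internal.

**Stopping the path.** Follow the path of $X$, with the boxes $A_k$ of Section 7.4, and put $K=\lceil11t\rceil$. Let $T$ be the first $k$ for which one of the following holds:

- $k=K$;
- $\mu(A_k)<t^6/n$;
- $X$ lies in a margin removed at step $k+1$.

Then $T\le h(X)$, and $X\in A_k$ for all $k\le T$. For a fixed tree, the boxes of depth $k$ have disjoint interiors. Up to a null set, $\{T\ge k\}$ is the event that $X$ belongs to a certain union of them.

We discard three events. First, $X$ is stopped by a margin of a box of mass at least $t^6/n$ with probability at most $2Kt^{-3}$. Second, by disjointness, some $k\le T$ has $\mu(A_k)\le t^{-3}\operatorname{vol}(A_k)$ with probability at most $(K+1)t^{-3}$. Third, $T=K$ and $\mu(A_K)\ge t^6/n$ with probability at most $nM(3/4)^K\le e^{-t}$.

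Outside these events, $V=\operatorname{vol}(A_T)$ is at most $t^9/n$. Since $V\le1$ in all cases,
$$\mathbb E(t+\log V)_+\le C\log t.\tag{11}$$

**The effect of trimming.** In this subsection, $a$, $b$ and $\Psi_k$ refer to the position of $X$ in $A_k$. At a step $k\le T$ that uses coordinate $j$, trimming lowers $\log(ab)$ by
$$\gamma_k=\int\frac{dz}{|X^{(j)}-z|}.$$
Here $X^{(j)}$ is coordinate $j$ of $X$, and the integral extends over the two removed intervals. The cut then lowers $\log(ab)$ by a variable $\mathcal E_k$, which is standard exponential given $X$, the earlier steps and the coordinate $j$. With $\Gamma_k=\gamma_1+\dots+\gamma_k$, telescoping gives
$$\sum_{k\le T}\mathcal E_k=\Psi_0-2\log V-\Psi_T-\Gamma_T.$$
The event $\{T\ge k\}$ is decided before the $k$th split value is drawn. So, given $X$, the left side has mean $\mathbb E[T\mid X]\le\bar h(X)$. Consequently,
$$\mathbb E(2t-\bar h(X))_+\le2\mathbb E(t+\log V)_++\mathbb E|\Psi_0|+\mathbb E|\Psi_T|+\mathbb E\Gamma_T.\tag{12}$$

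**Change of measure.** Let $\mathbb P_0$ be the law under which $X$ is uniform on $Q$, while the tree and the definition of $T$ are unchanged. Then $\mathbb P\le M\mathbb P_0$.

Applying (1) in each box gives $\mathbb E_0e^{\lambda|\Psi_T|}\le2(K+1)e^{C\lambda^2d}$. By (2), optimized in $\lambda$,
$$\mathbb E|\Psi_0|+\mathbb E|\Psi_T|\le C\Big(\sqrt{d\log(Mt)}+\log(Mt)\Big).\tag{13}$$

Now take $\lambda=c_0/\log t$ as in Lemma 11, and fix the tree. On a box of depth $k$, the function $e^{\lambda\Gamma_k}$ of the query point $y$ equals
$$\prod_{j=1}^d\exp\Big(\lambda\int_{D_j}\frac{dz}{|y_j-z|}\Big),$$
where $D_j$ is the union of the disjoint intervals trimmed so far in coordinate $j$. By Lemma 11, after rescaling and possibly reflecting the side, removing one more margin multiplies the integral of this function over the box by at most $1+C/t$. Splitting the box leaves the total integral unchanged.

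It follows that $\mathbb E_0[e^{\lambda\Gamma_k};T\ge k]\le(1+C/t)^{2k}\le C$ for all $k\le K$. Summing over $k$ and applying (2), we get $\mathbb E\Gamma_T\le C\log(Mt)\log t$. Inserting this bound, (11) and (13) into (12) completes the proof. $\square$

### 7.6 Proof of Proposition 4

Run the free process for $x^\circ$ in $Q$, coupled with the tree as in Section 7.3. Let $\nu$ be the first $k$ at which side 1 or side 2 of $B_k$ does not contain $1/2$. Before that time, these sides contain $[1/4,1/2]$ and $[1/2,3/4]$ respectively. Hence $\mathbb P(\nu>k)\le(1-\frac1{2d})^k$.

The set $B=B_\nu\cap\mathcal S$ is a box. It differs from $B_\nu$ in exactly one side, and $x^\circ$ is outside $B$ in that coordinate only.

Call the free path up to time $\nu$ *regular* if the following hold:

- $\nu\le t/8$ and $L_\nu\le t/4$;
- each cut is at distance at least $t^{-5}$ times the length of the side it divides from the ends of that side, from the corresponding coordinate of $x^\circ$, and from $1/2$.

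The path is irregular with probability at most $Ce^{-t/(16d)}+e^{-ct}+Ct^{-4}\le t^{-2}$.

Fix a regular path, and consider any of the $2\nu$ parts that it creates. One of the first two sides of this part extends at least $t^{-5}/4$ on both sides of $1/2$. So the mass of the part is at least $t^{-5}/2$ times its volume, and hence at least $n^{-1/2}$. In particular $\log\mu(B)=-L_\nu+O(\log t)$. In addition, all the positions $p_{j,\nu}$ lie in $[t^{-5},1-t^{-5}]$.

Except with probability $Cte^{-c\sqrt n}$, all these parts are occupied, and the number $N$ of points in $B$ is within a factor $2$ of $n\mu(B)$. The exceptional event is negligible because heights are at most $n$. When all the parts are occupied, $h(x^\circ)$ equals $\nu$ plus the height of $x^\circ$ in a tree grown on the points of $B$.

Given $N$, the points of $B$ are IID uniform. We rescale $B$ and apply Theorem 1 with $s=1$ and $\theta=t^{-5}$, which is allowed when $C_0$ is large. It shows that the mean of $h(x^\circ)$, given the path and the sample, is within $C\log t$ in $L^1$ of
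$$\Xi=\nu+\frac d{d+1}(2t-2L_\nu+\Psi_\nu)=\nu+\frac d{d+1}\Big(2t+\Psi_0-\sum_{i\le\nu}\mathcal E_i\Big).$$

We now average over the path, which is independent of the sample. Irregular paths contribute $O(1)$ to the error, since $h(x^\circ)$ and $\Xi$ have $L^2$ norms of order at most $t$. Finally,
$$\mathbb E\Xi=\frac d{d+1}(2t+\Psi_0)+\frac{\mathbb E\nu}{d+1},$$
where $\mathbb E\nu\le2d$ and $\Psi_0=\kappa d+O(1)$. $\square$

### 7.7 Proofs of Theorem 5 and Corollary 6

**Corollary 6.** Let $\mu$ be uniform and suppose that $t/(d\log d)\to\infty$. With probability tending to one, all the uniform coordinates of $X$ and $X'$ lie in $[d^{-2},1-d^{-2}]$. Theorem 1 then gives
$$\bar h(x^\star)-\bar h(X)=\frac{\kappa d(d-1)-2t}{d+1}-\Psi(X)+O_P(1),\tag{14}$$
$$\bar h(X)-\bar h(X')=\frac{2t}{d+1}+\Psi(X)-\frac d{d+1}\Psi(X')+O_P(1).$$
The variables $\Psi(X)/\sqrt d$ and $\Psi(X')/\sqrt d$ are independent and converge in law to $N(0,\sigma^2)$. Both statements follow.

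**Theorem 5, statement (i).** The hypothesis reads $2t\le(1-\epsilon)\kappa d^2$. For the checkerboard law, Theorem 2 and Proposition 4 give
$$\bar h(x^\circ)-\bar h(X)\ge\epsilon\kappa d+O_P(\sqrt d\log d),$$
which suffices. For the uniform law with $t>d^{3/2}$, the claim follows from (14). By passing to subsequences, it remains to treat the uniform law with $t\to\infty$ and $t\le d^{3/2}$.

In the free process for a uniform point $X$, the point is uniform in $B_k$ given the boxes up to time $k$. So the $\xi_i$ are IID with density $2v$, and $\tau(t)-1$ is Poisson with mean $2t$. By (6) and Jensen's inequality, $\mathbb E|\bar h(X)-2t|\le C\sqrt t$.

For $x^\star$, relations (3) and (5) give
$$(1+1/d)\,\mathbb E\tau(t)\ge2t+\mathbb E\sum_{j\ge2}\big(\kappa-\psi(p_{j,\tau(t)})\big).\tag{15}$$
Every term of the sum is nonnegative. It is at least $c$ if the coordinate is *off-center*, by which we mean that $|\log(a/b)|>1/4$. A cut shifts $\log(a/b)$ by a variable whose density is at most $1$. So a coordinate that has been cut at least once is off-center with probability at least $1/2$. Given $(J_i)$, these events are independent across coordinates.

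Let $k_*=\lfloor\min(t,d)/2\rfloor$. Each of the first $k_*$ steps selects a new inner coordinate with conditional probability at least $1/2$. Therefore, at any fixed time $k\ge k_*$, the number of off-center coordinates stochastically dominates $\mathrm{Bin}(k_*,1/4)$.

This number is thus at least $k_*/8$ at all times $k\in[k_*,5t]$, except with probability $5te^{-k_*/32}\to0$. By (5), $\tau(t)$ lies in that interval with probability tending to one. So (15) gives
$$\mathbb E\tau(t)\ge2t+c\min(t,d)-2t/d.$$
Both $t/d$ and $\sqrt t$ are $o(\min(t,d))$, and the claim follows from (6).

**Theorem 5, statement (ii).** The level $\ell$ is the midpoint of $2t$ and $\frac{2d}{d+1}t+\kappa d$. Since $2t\ge(1+\epsilon)\kappa d^2$, for large $d$ the gap between these two numbers satisfies
$$\frac{2t}{d+1}-\kappa d\ge\frac{\epsilon t}{2d}.$$
The hypotheses of Theorems 2 and 3 hold for large $d$. Moreover $\Delta+\log(1/\delta)=o(t/d)$. Indeed, this holds at $t=\kappa d^2/2$ by the assumptions on $M$ and $\delta$, and $(\Delta+\log(1/\delta))/t$ decreases in $t$ beyond that value. Markov's inequality completes the proof. $\square$

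## A Auxiliary results

The first lemma constructs a strong uniform time, in the sense of Aldous and Diaconis (1987), and bounds it by a drift argument.

**Lemma 10.** *Consider the free process with inner coordinates in $[\theta,1-\theta]$. For each $k\ge1$ there is an event $G_k$, with*
$$\mathbb P(G_k^c)\le Cd\,\theta^{-1/2}e^{-ck/d},$$
*such that, conditionally on $G_k$ and on $(L_{k-1},L_k)$, the inner positions $p_{j,k}$ are IID uniform on $[0,1]$.*

*Proof.* The sequences of cuts of the different coordinates can be generated independently of one another and of $(J_i)$. In an inner coordinate $j$, we generate the cuts in pairs. Draw $Z$ and $Z'$ independently and uniformly on the current side. Cut first at $Z$. Then cut at $Z'$ if it lies in the part that was kept, and otherwise at a fresh uniform point of that part.

Call the pair a *success* if $Z<x_j<Z'$ and $Z'-Z<\min(a,b)$. This has probability $\min(p,1-p)^2/2$. Given the past and a success, $(x_j-Z,Z'-x_j)$ is uniform on the triangle
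$$\{a',b'>0:\ a'+b'<\min(a,b)\}.$$
The new position is therefore uniform and independent of the new length. A uniform point remains uniform in the part that contains it after a further cut. So from then on, the current position is uniform and independent of all the lengths observed since the success.

Let $R_j$ be the number of cuts made up to the first success. Put
$$v=(p(1-p))^{-1/2}=\sqrt{a/b}+\sqrt{b/a}\ge2.$$
Since $\mathbb EU^{1/2}=2/3$ and $\mathbb EU^{-1/2}=2$, the mean of $v$ after one cut is $\frac23v+\frac8{3v}$. Its value $v''$ after two cuts thus has mean at most $v/2+3$. A success has probability at least $v^{-4}/2$. With $A=10^5$, treating the cases $v\ge10$ and $v<10$ separately,
$$\mathbb E[(v''+A);\text{ failure}]\le\frac v2+3+A-\frac A{2v^4}\le0.8\,v+A\le\frac{A+1.6}{A+2}\,(v+A).$$
Iterating gives $\mathbb P(R_j>i)\le C\theta^{-1/2}e^{-ci}$.

Let $G_k$ be the event that each inner coordinate $j$ has been cut at least $R_j$ times during the first $k-1$ steps. The number of these cuts is $\mathrm{Bin}(k-1,1/d)$ and is independent of $R_j$, which gives the bound on $\mathbb P(G_k^c)$. The statement on the conditional law follows by conditioning on $(J_i)$. $\square$

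**Lemma 11.** *There is an absolute constant $c_0>0$ with the following property. Let $t\ge e$ and $\lambda=c_0/\log t$. Let $D$ be a bounded Borel set disjoint from $(0,1)$, and set $w(y)=\exp\big(\lambda\int_D|y-z|^{-1}dz\big)$. Then, for all $0\le\eta<1$,*
$$\int_\eta^1w(y)\Big(\frac y{y-\eta}\Big)^\lambda dy\le\Big(1+\frac Ct\Big)\int_0^1w(y)\,dy.$$

*Proof.* We may assume that $\eta>0$ and $c_0\le1/8$. Multiply $w$ by a constant so that $w(1/2)=1$. Differentiation gives $-\lambda/y\le(\log w)'(y)\le\lambda/(1-y)$, whence
$$1/2\le w(y)\le\min(y,1-y)^{-\lambda}.$$
In particular, removing $[0,\eta]$ lowers the integral of $w$ by at least $\eta/2$.

We now bound the gain due to the new factor. Put $\rho=\eta/(y-\eta)$ and $g(y)=\min(\rho,\rho^{1/4})$. By convexity in $\lambda$,
$$(1+\rho)^\lambda-1\le4\lambda\big((1+\rho)^{1/4}-1\big)\le4\lambda g(y).$$
Direct integration gives $\int_\eta^1g^2\le3\eta$ and
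$$\int_\eta^1g\le\tfrac43\eta+\eta\log(1/\eta)\le C\eta\log t+1/t.$$
Where $\min(y,1-y)\ge t^{-4}$, we have $w\le e^{4c_0}\le2$. On the rest of $(0,1)$, the integral of $w^2$ is at most $4t^{-2}$. Using the Cauchy–Schwarz inequality on the latter set, the gain is at most
$$4\lambda\int_\eta^1wg\le Cc_0\eta+C/t.$$
Choose $c_0$ so that $Cc_0\le1/2$. The net increase is then at most $C/t$, and the claim follows because $\int_0^1w\ge1/2$. $\square$
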